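# Dynamic Regret Beyond Path Length for Distributed Ramping Reserve Allocation of Aggregated BESS

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how Battery Energy Storage Systems (BESSs) can share a regulation signal in real time. The dynamic regret bound of Xu, Parisio, Li, Dong, and Ding for this problem is sublinear only if the optimal allocations have sublinear path length, which excludes persistently fluctuating signals. We replace path length by the *majorant variation* $M_T$. It is at most a constant times the path length, is at most the variation of the costs, and can vanish when both are linear in $T$. Suppose that the costs are convex and Lipschitz, that each agent learns its own cost function after acting, and that every instantaneous problem is feasible. On a network of diameter $D$, an error-diffusion scheme then has regret $O(D(1+M_T))$ and accumulated signed imbalance $O(D)$, however the signal and the local limits move. The term $DM_T$ is optimal among algorithms with imbalance $O(D)$. This scheme relays cost functions. A randomized version sends only four numbers per neighbor and step, and loses a factor $\log T$ in imbalance and expected regret. We also weaken the path-length condition when only one subgradient per step is available, and remove it for strongly convex costs known before acting.

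**Index Terms**—Battery Energy Storage System, Distributed Online Optimization, Dynamic Regret, Error Diffusion.

## I. INTRODUCTION

A fleet of BESSs taking part in Automatic Generation Control must divide a rapidly changing demand among units with different costs and limits. Xu et al. [1] posed this task as a distributed online problem driven by the Area Injection Error (AIE). For learning-rate exponents $0<\alpha\le\beta<1$, the proof of their Theorem 1 gives

$$\mathrm{Reg}(T)=O\big(T^{\alpha}+T^{1+2\beta-3\alpha}+V(T)\big),\qquad V(T)\asymp\sum_{t\le T}t^{\alpha}\|u^*_{t+1}-u^*_t\|, \tag{1}$$

where $u_t^*$ is the instantaneous optimum. This bound is never below order $\sqrt T$, and it does not control the power imbalance. Three obstacles stand in the way of a better guarantee.

*1) Persistent Signals:* Each change of demand moves the optimum. The path length $P_T$ of the optima, and hence (1), is therefore at least linear for a signal that keeps fluctuating. The bounds for distributed problems with coupled constraints in [2]–[4] share this dependence. For instance, [3] obtains regret of order $\sqrt T$ plus an accumulated variation of the optima, with violation $O(T^{3/4})$. Path length also enters the centralized bounds of [5], [6]. These works allow more general constraints than the power balance treated here.

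*2) Moving Limits:* A single learner with a fixed feasible set and full feedback can replay the last optimum. Its regret is $O(1+\min\{P_T,\Delta_T\})$, where $\Delta_T$ is the variation of the costs [7], [8]. For a battery, the last optimum may be infeasible after a change of mode or State-of-Charge (SoC), and projecting it can cause linear imbalance. Error diffusion is known to keep accumulated setpoint errors bounded on moving sets [9]. We need it to control cost as well.

*3) Limited Communication:* No agent sees the total demand when it acts. Drift-plus-penalty methods [10] accept arbitrary sequences when current costs are known, but their general trade-off is $O(\sqrt T)$ for both regret and backlog.

The contributions of this paper, for convex Lipschitz costs and feasible instantaneous problems, are as follows.

- We introduce the majorant variation $M_T=O(\min\{P_T,\Delta_T\})$. If agents learn their own cost functions after acting, we obtain regret $O(D(1+M_T))$ and signed imbalance $O(D)$ with unrestricted messages. With four-number messages, expected regret and imbalance are larger by $O(\log T)$. No smoothness, strong convexity, Slater condition, or knowledge of $T$ or $M_T$ is needed (Theorem 1).
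- With one subgradient per step, as in [1], and a known horizon, $M_T=o(T^{1-\alpha})$ suffices for sublinear regret and imbalance. This is strictly weaker than $V(T)=o(T)$ (Theorem 2).
- For strongly convex costs known before acting, regret is nonpositive and imbalance is bounded, with no variation condition (Theorem 3).
- The term $DM_T$ cannot be improved by any algorithm with imbalance $O(D)$ (Theorem 4).

Section II gives the model. Section III presents the scheme and its analysis. Section IV works through two examples, and Section V concludes.

## II. PROBLEM FORMULATION

### A. BESS and Cost Model

In [1], each of $N$ BESSs chooses a discharging power $d$ and a charging power $c$. A mode variable forces one of them to zero. The power rating and the SoC window confine the other to an interval. The convex cost $f(d,c)$ consists of cycling aging and a quadratic wear term.

Since $dc=0$, we have $f(d,c)=f(d,0)+f(0,c)-f(0,0)$. A BESS is thus equivalent to two scalar *units* with outputs $d$ and $-c$. We work with $n$ scalar units, so $n=2N$ covers [1]. Unit $i$ has a cost $f_{i,t}$, an interval $\Omega_{i,t}$, and a local demand $b_{i,t}$, which is its share of the negated AIE.

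### B. Optimization Problem Formulation

The instantaneous problem, corresponding to (17) of [1], is

$$\min_u\ f_t(u):=\sum_{i=1}^n f_{i,t}(u_i)\quad\text{s.t.}\quad \sum_{i=1}^n u_i=b_t:=\sum_{i=1}^n b_{i,t},\quad u_i\in\Omega_{i,t}. \tag{2}$$

**Assumption 1.** 1) Each $f_{i,t}$ is convex and $G$-Lipschitz on $I=[-R,R]$. 2) Each $\Omega_{i,t}$ is a closed subinterval of $I$, and (2) is feasible at every step.

Let $u_t^*$ be the minimizer of least Euclidean norm. For the strictly convex costs of [1], it is the only minimizer.

The agents form a connected undirected graph of known diameter $D\ge1$, and each hosts at least one unit. At step $t$, an agent:

1. sees the intervals of its units and chooses $u_{i,t}\in\Omega_{i,t}$;
2. learns the corresponding $f_{i,t}$ and $b_{i,t}$;
3. exchanges one message with each neighbor.

The data may depend on the entire past, as they do through the SoC. We fix a rooted spanning tree of depth at most $D$.

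### C. Performance Measures

Write $h_t=\sum_i u_{i,t}-b_t$ and $Q_t=\sum_{s\le t}h_s$, with $Q_t=0$ for $t\le0$. Feasibility gives $|h_t|\le2nR$. Define

$$\mathrm{Reg}(T)=\sum_{t\le T}[f_t(u_t)-f_t(u_t^*)],\quad \mathrm{Fit}(T)=\max_{t\le T}|Q_t|,\quad \mathrm{Err}(T)=\sum_{t\le T}\|u_t-u_t^*\|_1 .$$

Fit is the accumulated signed imbalance, and Err dominates $\sum_t|h_t|$. With $\operatorname{osc}g=\max g-\min g$, let

$$P_T=\sum_{t<T}\|u^*_{t+1}-u^*_t\|_1,\qquad \Delta_T=\sum_i\sum_{t<T}\operatorname{osc}(f_{i,t+1}-f_{i,t}).$$

**Definition 1.** A *majorant* of $f_{i,t}$ is a convex $G$-Lipschitz function $\phi_{i,t}\ge f_{i,t}$ on $I$ that equals $f_{i,t}$ at $u^*_{i,t}$. The *majorant variation* is

$$M_T=\inf_{\phi}\ \sum_i\sum_{t<T}\operatorname{osc}(\phi_{i,t+1}-\phi_{i,t}),$$

where the majorants may be chosen in hindsight.

Both $f_{i,t}$ and the cone $f_{i,t}(u^*_{i,t})+G|x-u^*_{i,t}|$ are majorants. Hence

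$$M_T\le\min\{\Delta_T,\ 2GP_T\}. \tag{3}$$

In particular, $M_T=0$ for time-invariant costs, whatever the demands and limits.

## III. PROPOSED SCHEME

### A. Distributed Online Optimization

Time is divided into consecutive blocks $\mathcal T_1,\mathcal T_2,\dots$ of lengths $B_1\le B_2\le\cdots$. Each unit keeps a setpoint, which may lie outside its current interval. Projection is denoted by $\Pi$.

---

**Algorithm 1: Error-Diffusion Allocation**

Set $a_1=a_2=0\in\mathbb R^n$. For $k=1,2,\dots$:

1. At every $t\in\mathcal T_k$, apply $u_{i,t}=\Pi_{\Omega_{i,t}}(a_{i,k})$.
2. While block $k+1$ runs, compute a probability vector $(p_t)_{t\in\mathcal T_k}$. For each $t$ with $p_t>0$, compute a feasible point $v_t$ of (2).
3. Update
$$a_{k+2}=a_k+\sum_{t\in\mathcal T_k}p_t(v_t-u_t). \tag{4}$$

---

The *full-message version* takes $B_k=D$. Agents relay their data, including cost functions, to everyone within $D$ exchanges. They use $p_t=1/D$ and $v_t=u_t^*$.

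The *short-message version* takes $J_k=\lceil2\log_{4/3}(k+1)\rceil$ and $B_k=(8J_k+6)D$. It performs Step 2 by the following procedures, using fresh randomness.

*Balanced sampling.* The root collects the block's imbalances and subtracts their mean, obtaining numbers $w_t$ that sum to zero. It draws $s\in\mathcal T_k$ uniformly. If $w_s=0$, it sets $p_s=1$. Otherwise it draws $s'$ among the indices of opposite sign, with probability proportional to $|w_{s'}|$, and sets

$$p_s=\frac{|w_{s'}|}{|w_s|+|w_{s'}|},\qquad p_{s'}=1-p_s .$$

*Bracket search.* Fix a sampled step and omit its index. For a *key* $(g,x)\in\mathbb R^2$, define

$$A_i(g)=\arg\min_{z\in\Omega_i}\{f_i(z)-gz\},\qquad y_i(g,x)=\Pi_{A_i(g)}(x).$$

Start with brackets $[\underline v_i,\bar v_i]=\Omega_i$. Repeat the following round $J_k$ times, skipping it if all brackets have zero width.

1. Draw a point $(j,x)$ uniformly from the disjoint union of the brackets. Broadcast its key $(f_j'(x),x)$, which exists almost surely.
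2. Evaluate $y$ at this key. If $\sum_i y_i\le b$, set $\underline v_i\leftarrow\max\{\underline v_i,y_i\}$ for all $i$. Otherwise set $\bar v_i\leftarrow\min\{\bar v_i,y_i\}$ for all $i$.

Return the point $v$ of the segment from $\underline v$ to $\bar v$ that satisfies $\sum_i v_i=b$.

**Remark 1.** Imbalances are summed up the tree in a pipeline, using one number per link and step. To draw a point, each agent sends its parent the total width of its subtree and one candidate key. It selects that key from its own and its children's candidates in proportion to width.

Collecting the last imbalance and announcing the sample take $2D$ exchanges. Each search round takes $4D$, and each final interpolation takes $2D$. The total is at most $2D+2(4J_k+2)D=B_k\le B_{k+1}$, so (4) is ready in time. No message has more than four numbers, and no cost function is transmitted.

**Remark 2.** Update (4) is a form of error diffusion [9]. Interleaving two setpoints is a standard response to delay [11]. The sampling is a two-point case of balanced sampling [12], and the search is a continuous form of Hoare's selection [13]. The additional ingredients are Lemma 1, by which one update controls every convex cost at once, and its use with majorants unknown to the agents.

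### B. Regret Analysis

Assumption 1 holds throughout. Let $\mathcal F_k$ contain the history through the data and decisions of block $k$, before the random draws for that block. The lemmas apply to both versions.

**Lemma 1.** Every $a_k$ lies in $I^n$. For each unit $i$ and each convex $\phi:I\to\mathbb R$,

$$\sum_{t\in\mathcal T_k}p_t[\phi(u_{i,t})-\phi(v_{i,t})]\le\phi(a_{i,k})-\phi(a_{i,k+2}).$$

*Proof.* See Appendix A. □

**Lemma 2.** We have $\mathbb E[p_t\mid\mathcal F_k]=1/B_k$ for $t\in\mathcal T_k$. In every realization, $B_k\sum_{t\in\mathcal T_k}p_th_t=\sum_{t\in\mathcal T_k}h_t$.

*Proof.* See Appendix B. □

**Lemma 3.** The points $v_t$ are feasible for (2). The error $\varepsilon_k=\sum_{t\in\mathcal T_k}p_t\|v_t-u_t^*\|_1$ satisfies $\mathbb E\,\varepsilon_k\le2nR/(k+1)^2$.

*Proof.* See Appendix C. □

**Theorem 1.** Under Assumption 1 and the protocol of Section II.B, let $T\ge1$ and let $B$ be the length of the block containing $T$. Algorithm 1 satisfies

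$$\mathbb E\,\mathrm{Reg}(T)\le B\,(8nGR+3\,\mathbb E M_T), \tag{5}$$

$$\mathrm{Fit}(T)\le6nRB\quad\text{almost surely}, \tag{6}$$

$$\mathbb E\,\mathrm{Err}(T)\le B\,(8nR+6\,\mathbb E P_T). \tag{7}$$

In the full-message version, $B=D$ and the bounds hold without expectations. In the short-message version, $B=O(D\log(T+1))$.

*Proof.* Let $K$ blocks be complete at time $T$.

*Step 1: a summation inequality.* Let $\Phi_1,\dots,\Phi_K$ be continuous on $I^n$, with $\operatorname{osc}\Phi_k\le C$ and $\sum_{k<K}\operatorname{osc}(\Phi_{k+1}-\Phi_k)\le m$. We claim that

$$\sum_{k\le K}B_k[\Phi_k(a_k)-\Phi_k(a_{k+2})]\le2B(C+m). \tag{8}$$

Add constants so that $\min\Phi_k=0$. The difference $\Phi_k-\Phi_{k-2}$ is nonpositive at a minimizer of $\Phi_k$, so it is everywhere at most its oscillation. Put $B_{-1}=B_0=0$ and discard the nonpositive terms involving $a_{K+1}$ and $a_{K+2}$. The left side of (8) is then at most

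$$\sum_{k=1}^K(B_k-B_{k-2})\Phi_k(a_k)+\sum_{k=3}^KB_{k-2}(\Phi_k-\Phi_{k-2})(a_k)\le2BC+2Bm .$$

*Step 2: imbalance.* Since $\mathbf 1^\top v_t=b_t$, update (4) and Lemma 2 give

$$\sum_{t\in\mathcal T_k}h_t=B_k\mathbf 1^\top(a_k-a_{k+2}).$$

By (8) with $\Phi_k(x)=\pm\mathbf 1^\top x$, the complete blocks contribute at most $4nRB$ in absolute value. An incomplete block contributes at most $2nRB$. The same argument applies at every earlier time, proving (6).

*Step 3: regret.* Fix a realization and any majorants, and let $m$ be their total variation. Put $\phi_t(x)=\sum_i\phi_{i,t}(x_i)$, and let $\Phi_k$ be this function at the last step of block $k$. Let $m_k$ be the variation occurring inside block $k$, so $\sum_km_k\le m$.

For $t\in\mathcal T_k$, the instantaneous regret $r_t=f_t(u_t)-f_t(u_t^*)$ satisfies

$$r_t\le\phi_t(u_t)-\phi_t(u_t^*)\le\Phi_k(u_t)-\Phi_k(v_t)+G\|v_t-u_t^*\|_1+m_k .$$

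Average with weights $p_t$ and apply Lemma 1 to each coordinate. Then (8), with $C=2nGR$, yields

$$\sum_{k\le K}B_k\sum_{t\in\mathcal T_k}p_tr_t\le B\Big(4nGR+3m+G\sum_{k\le K}\varepsilon_k\Big). \tag{9}$$

Only $m$ depends on the majorants, so we may replace it by $M_T$ in each realization.

Now take expectations. For $t\in\mathcal T_k$, $r_t$ is $\mathcal F_k$-measurable. By Lemma 2, the left side of (9) has the same expectation as the regret over the complete blocks. Lemma 3 gives $\sum_k\mathbb E\,\varepsilon_k\le2nR$. An incomplete block adds at most $2nGRB$. This proves (5).

*Step 4: tracking.* Repeat Step 3 with $r_t=\|u_t-u_t^*\|_1$ and $\phi_{i,t}(x)=|x-u^*_{i,t}|$. The Lipschitz constant is $1$ and $m=2P_T$, which proves (7).

In the full-message version, $p_t=1/B_k$ and $\varepsilon_k=0$, so no expectation is needed. □

**Remark 3.** On the same data, (3) gives $M_T=O(V(T))$. Splitting the path at $t=(\log T)^{1/\alpha}$ also gives $P_T\log T=O(V(T)+(\log T)^{1+1/\alpha})$. Both versions therefore remove the powers of $T$ from (1), even before any gain from $M_T$ being smaller than $P_T$.

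**Remark 4.** In [1], an output chosen from the intervals of step $t$ is charged at step $t+1$. The bounds in terms of $P_T$ and $\Delta_T$ survive this convention, because

$$\sum_{t=2}^T[f_t(u_{t-1})-f_t(u_t^*)]\le\min\{G(\mathrm{Err}(T)+P_T),\ \mathrm{Reg}(T)+\Delta_T+2nGR\}.$$

The first estimate is the triangle inequality. The second follows by normalizing $f_t(0)=0$ and shifting the index.

### C. One Subgradient per Step

Algorithm 1 uses an agent's own past cost function, whereas the update in [1] uses only a subgradient $g_{i,t}\in\partial f_{i,t}(u_{i,t})$ with $|g_{i,t}|\le G$. The path-length condition can be weakened under that feedback too.

Fix $T$ and $0<\alpha<\gamma<1$. Set $\kappa=T^{-\alpha}$ and $\eta=T^{-\gamma}$. The tree delivers the price $\lambda_t=\eta Q_{t-2D}$ to all agents by step $t$, using one number per message. Starting from $a_{i,1}=0$, each unit runs

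$$u_{i,t}=\Pi_{\Omega_{i,t}}(a_{i,t}),\qquad a_{i,t+1}=\Pi_I(a_{i,t}-\kappa\tilde s_{i,t}). \tag{10}$$

Here $s_{i,t}=g_{i,t}+\lambda_t$. We set $\tilde s_{i,t}=s_{i,t}$ if $s_{i,t}(a_{i,t}-u_{i,t})\ge0$, and $\tilde s_{i,t}=0$ otherwise. This gradient-dropping rule follows [14]. The proof uses the gradient inequality of [15] and the windowing of [16].

**Theorem 2.** Under Assumption 1, scheme (10) has $\mathrm{Fit}(T)=O(T^\gamma)$ and

$$\mathrm{Reg}(T)=O\Big(T^{\alpha}+T^{1-\alpha}+\min\big\{T^\alpha P_T,\ \sqrt{T^{1+\alpha}M_T}+T^{1-(\gamma-\alpha)/2}\big\}\Big),$$

with constants depending only on $n,G,R,D$. Both are $o(T)$ if $M_T=o(T^{1-\alpha})$.

*Proof.* Note that $|\lambda_t-\eta Q_{t-1}|\le4nRD\eta$. Put $\bar Q=(G+1)/\eta+4nRD$, and consider a maximal run of steps with $Q_{t-1}>\bar Q$. During the run, $s_{i,t}\ge1$, so no setpoint increases.

Whenever $u_{i,t}>\min\Omega_{i,t}$ in this run, we have $a_{i,t}\ge u_{i,t}>-R$. The setpoint then falls by at least $\kappa$ or reaches $-R$. This happens at most $2R/\kappa+1$ times per unit, and at the other steps $u_{i,t}\le u^*_{i,t}$. Hence

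$$Q_t\le\bar Q+2nR+2nR(2R/\kappa+1)$$

for all $t$. The lower bound is symmetric. Since $\eta\le\kappa\le1$, we obtain $\mathrm{Fit}(T)=O(1/\eta)$ and $s_{i,t}=O(1)$.

Let $\ell_{i,t}(x)=f_{i,t}(x)+\lambda_tx$. Then

$$r_t=\sum_i[\ell_{i,t}(u_{i,t})-\ell_{i,t}(u^*_{i,t})]-\lambda_th_t .$$

The identity $2Q_{t-1}h_t=Q_t^2-Q_{t-1}^2-h_t^2$ shows that $-\sum_t\lambda_th_t\le O(\eta T)$.

Fix a unit and omit its index. For every $z\in I$,

$$\ell_t(u_t)-\ell_t(u_t^*)\le\tilde s_t(a_t-z)+[\ell_t(z)-\ell_t(u_t^*)]_+ . \tag{11}$$

Indeed, if $s_t(a_t-u_t)\ge0$, then $\ell_t(u_t)-\ell_t(z)\le s_t(u_t-z)\le s_t(a_t-z)$. Otherwise $u_t$ is an endpoint of $\Omega_t$ at which $-s_t$ points outward. It then minimizes $\ell_t$ on $\Omega_t$, so the left side of (11) is nonpositive.

For any $z_t\in I$, nonexpansiveness of projection gives

$$2\kappa\tilde s_t(a_t-z_t)\le(a_t-z_t)^2-(a_{t+1}-z_t)^2+\kappa^2\tilde s_t^2 .$$

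Summing,

$$\sum_t\tilde s_t(a_t-z_t)\le\frac{2R^2+2R\sum_{t<T}|z_{t+1}-z_t|}{\kappa}+O(\kappa T). \tag{12}$$

The choice $z_t=u_t^*$ proves the bound involving $P_T$.

For the other bound, take majorants and put $\psi_t(x)=\phi_t(x)+\lambda_tx$. Divide time into windows of $W$ steps. In the window starting at $t_0$, let $z_t$ be a fixed minimizer of $\psi_{t_0}$ on $I$. Then

$$\ell_t(z_t)-\ell_t(u_t^*)\le\psi_t(z_t)-\psi_t(u_t^*)\le\operatorname{osc}(\phi_t-\phi_{t_0})+4nR^2\eta W .$$

The path length of $z_t$ is at most $2RT/W$. With $X=M_T+\eta T$, inequalities (11) and (12) give

$$\mathrm{Reg}(T)=O\big(\kappa T+1/\kappa+T/(\kappa W)+WX\big).$$

Choose $W=\lceil\sqrt{T/(\kappa X)}\rceil$. Since $X=O(T)$ by (3), the last two terms are $O(\sqrt{TX/\kappa})$, as required. □

Summation by parts shows that $V(T)=o(T)$ implies $P_T=o(T^{1-\alpha})$, and hence $M_T=o(T^{1-\alpha})$. Section IV.A shows that the converse fails.

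### D. Strongly Convex Costs Known Before Acting

The aging cost in [1] changes with the SoC history, so $M_T$ need not be small for it. However, that history is known locally, and a positive wear coefficient makes the cost strongly convex. The next result covers this situation, with $u_t$ charged at the cost $f_t$ used to select it. Its proof adapts the constant-step dual argument for static programs in [17].

**Theorem 3.** In addition to Assumption 1, let each $f_{i,t}$ be $\sigma_i$-strongly convex, with $\sigma_i>0$, and known to its agent before acting. Set $\eta=(\sum_i\sigma_i^{-1})^{-1}$ and $\lambda_1=\dots=\lambda_{2D}=0$, and run

$$u_{i,t}=\arg\min_{x\in\Omega_{i,t}}\{f_{i,t}(x)+\lambda_tx\},\qquad\lambda_{t+2D}=\lambda_t+\eta h_t .$$

This uses one number per message. For every $T$, $\mathrm{Reg}(T)\le0$ and $\mathrm{Fit}(T)\le2DG/\eta$.

*Proof.* Strong convexity and the Cauchy–Schwarz inequality give

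$$r_t\le-\lambda_th_t-\frac12\sum_i\sigma_i(u_{i,t}-u^*_{i,t})^2\le-\lambda_th_t-\frac\eta2h_t^2=\frac{\lambda_t^2-\lambda_{t+2D}^2}{2\eta}.$$

Summation proves the regret bound.

As a function of the price, the imbalance at step $t$ is nonincreasing and $1/\eta$-Lipschitz. It is nonnegative at $-G$ and nonpositive at $G$, so it has a zero $\lambda_t^*\in[-G,G]$. Thus $\lambda_{t+2D}$ lies between $\lambda_t$ and $\lambda_t^*$, and all prices stay in $[-G,G]$. The identity $\eta Q_t=\sum_{s=t+1}^{t+2D}\lambda_s$ completes the proof. □

### E. Lower Bound

**Theorem 4.** Let $G=R=1$, and let $T$ be a multiple of $D$. Consider any algorithm that guarantees $\mathrm{Fit}(T)\le F$ almost surely under Assumption 1. It may be randomized, send unrestricted messages, and see its current local data before acting. For every integer $L\ge\max\{1,F/D\}$, there is a fixed instance with linear costs and constant intervals such that

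$$M_T\le\Delta_T\le\mu:=\frac{2T}{DL},\qquad\mathbb E\,\mathrm{Reg}(T)\ge\frac{D\mu}{4}-F .$$

*Proof.* Choose two agents at distance $D$. One unit of the first has interval $[-1,1]$. All other units have interval $\{0\}$ and zero cost.

Divide time into $K=T/D$ blocks of length $D$, and draw independent uniform signs $\xi_k$. During block $k$, the second agent has demand $\xi_k$ and all other demands are zero. The active unit has cost $c_kx$. Here $c_1$ is independent and uniform on $\{-1,-1+1/L,\dots,1\}$, and

$$c_{k+1}=\Pi_{[-1,1]}(c_k+\xi_k/L).$$

Every realization has $\Delta_T\le2K/L=\mu$. The uniform law is stationary for this walk. Hence the indicator $\chi_k$ that the projection cancels move $k$ has mean $1/(2L+1)$.

Let $U_k$ be the total output in block $k$, and let $q_k=Q_{kD}=q_{k-1}+U_k-D\xi_k$. The sign $\xi_k$ needs $D$ exchanges to reach the active unit, so it is independent of $(q_{k-1},U_k)$. Therefore $\mathbb E[q_k\xi_k]=-D$.

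The only feasible allocation gives the active unit output $\xi_k$. Summation by parts yields

$$\mathrm{Reg}(T)=\sum_{k\le K}c_k(q_k-q_{k-1})=c_{K+1}q_K-\frac1L\sum_{k\le K}q_k\xi_k(1-\chi_k).$$

Since $|q_k|\le F$,

$$\mathbb E\,\mathrm{Reg}(T)\ge-F+\frac KL\Big(D-\frac F{2L+1}\Big)\ge\frac T{2L}-F=\frac{D\mu}4-F .$$

Some realization of the data attains at least this average. □

For $F=O(D)$, this matches the term $DM_T$ of Theorem 1. For fixed $F$ and $L$, the regret is linear in $T$, so strong convexity cannot simply be dropped from Theorem 3.

## IV. CASE STUDIES

Both examples are analytical.

### A. Case Study 1

Take two units with intervals $[-1,1]$ and $G=3$. Let $f_{1,t}(x)=x^2$ and $f_{2,t}(x)=c_t|x|$, where $c_t$ alternates between $2$ and $3$. Let $b_t=(-1)^t/2$.

Then $u_t^*=(b_t,0)$ and $P_T=\Delta_T=T-1$. Both (1) and the centralized bound $O(1+\min\{P_T,\Delta_T\})$ are at least linear. The fixed majorants $x^2$ and $3|x|$ show that $M_T=0$. Theorem 1 gives regret at most $48D$ with full messages, and expected regret $O(D\log T)$ with short messages.

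### B. Case Study 2

Let a single active unit have zero cost. At odd steps, take $\Omega_t=[0,1]$ and $b_t=1$. At even steps, take $\Omega_t=\{0\}$ and $b_t=0$, as after a mode switch.

Projecting the previous optimum delivers nothing from the second step onward, so its imbalance grows like $T/2$. Algorithm 1 retains its setpoint while the unit is unavailable, and its imbalance obeys (6).

## V. CONCLUSION

For feasible allocation problems with convex Lipschitz costs, majorant variation can replace the path length in the regret theorem of [1]. When agents learn their own cost functions and messages are unrestricted, regret $O(D(1+M_T))$ is attained with signed imbalance $O(D)$, and the term $DM_T$ is optimal at that imbalance. Our bound on the absolute imbalance still depends on path length. We have not determined whether short messages require the factor $\log T$, and we do not claim that the rates in Theorem 2 are optimal.

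## VI. APPENDIX

### A. Proof of Lemma 1

Assume inductively that $a=a_{i,k}\in I$, and fix $t$ with $p_t>0$. Write $u=u_{i,t}$ and $v=v_{i,t}$. Since $u$ is the projection of $a$ onto an interval containing $v$, we have $u=(1-\theta)a+\theta v$ for some $\theta\in[0,1]$. Thus $a+v-u=\theta a+(1-\theta)v\in I$. Adding the two convexity inequalities gives

$$\phi(u)+\phi(a+v-u)\le\phi(a)+\phi(v).$$

By (4), $a_{i,k+2}$ is the $p$-average of the points $a+v_{i,t}-u_{i,t}$. It therefore lies in $I$, and Jensen's inequality proves the claim. □

### B. Proof of Lemma 2

The full-message case is immediate. With short messages, the weights satisfy $\sum_tp_tw_t=0$, which is the second assertion.

If $w_s=0$, then $p_s=1$ with probability $1/B_k$ and $p_s=0$ otherwise. For the other indices, let $Z$ be the sum of the positive $w_t$, which is also the absolute sum of the negative ones. A pair $\{s,s'\}$ of opposite signs can be drawn in either order, with total probability $(|w_s|+|w_{s'}|)/(B_kZ)$. Hence

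$$\mathbb E[p_s\mid\mathcal F_k]=\sum_{s':\,w_sw_{s'}<0}\frac{|w_{s'}|}{B_kZ}=\frac1{B_k}. \qquad\square$$

### C. Proof of Lemma 3

Only the short-message case needs proof. Condition on $\mathcal F_k$ and the weights, and fix a sampled step.

*The brackets contain the optimum.* If $g<g'$, adding the two optimality inequalities gives $\max A_i(g)\le\min A_i(g')$. Each $y_i$ is therefore nondecreasing in the lexicographic order of keys.

The constraints of (2) are polyhedral and its costs are convex and Lipschitz, so a balance multiplier $g^*$ exists. The minimizers are exactly the points of $\prod_iA_i(g^*)$ with sum $b$. The optimality conditions for the least-norm point of this set give $u^*=y(g^*,x^*)$ for some $x^*$.

Every vector $y(g,x)$ is thus coordinatewise comparable with $u^*$, and its sum determines the direction. Each round preserves $\underline v\le u^*\le\bar v$. Consequently the returned point exists and is feasible, and $\|v-u^*\|_1$ is at most the total bracket width.

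*The brackets shrink.* Condition on the current brackets. Call a point $(i,x)$ *low* if $x<u_i^*$ and *high* if $x>u_i^*$. Let $\rho$ be the fraction of the total width that is low.

Almost every point $(i,x)$ satisfies $y_i(f_i'(x),x)=x$. Drawing a low point therefore triggers the lower update. By monotonicity, this removes from the bracket interiors every point with no larger key. Likewise, drawing a high point removes every point with no smaller key.

Draw two independent uniform points. If both are low or both are high, at least one of them would remove the other. By symmetry, the first removes the second with probability at least

$$\tfrac12\big(\rho^2+(1-\rho)^2\big)\ge\tfrac14 .$$

This probability is the expected fraction of width removed in one round. After $J_k$ rounds, the expected width is at most $2nR(3/4)^{J_k}\le2nR/(k+1)^2$. Averaging with the weights $p_t$ completes the proof. □
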